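\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\Ex{{\mathbb{E}}}
\def\Pb{{\mathbb{P}}}
\def\LL{{\mathfrak{L}}}
\def\one{{\mathbf{1}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Pointwise bounded controls]{Recursive assumptions for discrete time Pontryagin principles with pointwise bounded controls in Orlicz spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the recursive assumptions of Bachir and Blot can yield an infinite-horizon Pontryagin principle under the pointwise constraint $|u_t|\le 1$, when the states and the controls lie in a separable rearrangement invariant space $E$ on $(0,1)$. Their theorem, as stated, fails in this setting. We show that it can be restored at the zero process, by a further non-vacuous assumption on the partial differentials of the dynamics, if and only if some bounded operator on $E$ maps $L^\infty$ onto $E$. For Orlicz spaces we prove that this is equivalent to a subexponential condition on the conjugate Young function. Among the spaces $L^p$, $1\le p<\infty$, only $L^2$ has this property. The space $L^p(\log L)^\alpha$, $1<p<\infty$, has it exactly when $p=2$ and $\alpha\ge0$, or $p>2$ and $\alpha>p-1$.
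\end{abstract}
\maketitle
\noindent M.S.C. 2020: 49K27, 93C55, 46E30, 46B09.

\section{Introduction}

Let $X$ and $U$ be real Banach spaces. We deal with the system
\begin{equation}\label{sys}
x_0=\sigma,\qquad x_{t+1}=f_t(x_t,u_t),\quad t\in\N,
\end{equation}
where $x_t$ lies in an open set $X_t\subset X$, $u_t$ lies in a convex set $U_t\subset U$, and $f_t:X_t\times U_t\to X_{t+1}$. Its solutions are the admissible processes. Given rewards $\phi_t:X_t\times U_t\to\R$, an admissible process $(\hat x_t,\hat u_t)_{t\in\N}$ may be optimal in three senses.
\vskip1mm\noindent
$({\bf P}_1(\sigma))$: The series $\sum_t\phi_t(\hat x_t,\hat u_t)$ converges, and no admissible process gives a convergent series with a larger sum.
\vskip1mm\noindent
$({\bf P}_2(\sigma))$: $\limsup_{h}\sum_{t\le h}(\phi_t(\hat x_t,\hat u_t)-\phi_t(x_t,u_t))\ge0$ for every admissible process.
\vskip1mm\noindent
$({\bf P}_3(\sigma))$: The same holds with $\liminf$.
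\vskip1mm

Pontryagin principles for these problems are usually obtained by the reduction to finite horizon of Blot and Chebbi \cite{BCh}; see \cite{BH}, and \cite{AKV} for another method. In infinite dimension, Bachir and Blot first assumed that the differential of $f_t$ with respect to the control has a range of finite codimension \cite{BB2}. In \cite{BB3} they replaced this by recursive assumptions, which say that the controls at two successive dates together reach every direction. Their statements allow convex control sets with empty interior. The standard example of such a set is
$$K:=\{u:\ |u|\le1\text{ a.e.}\}$$
in a function space $E$ such as $L^p(0,1)$. For the system $x_{t+1}=G_t(x_t)+u_t$, $u_t\in K$, the recursive assumptions hold automatically at $\hat u_t=0$.

The principle can nevertheless fail there (Example \ref{ex}). One would expect to restore it by assuming more on the linearized system, for instance stability, invertibility, or a recursion over more dates. We show that whether this is possible depends on the space. In $L^p$, $1\le p<\infty$, $p\ne2$, \emph{every} linearization which satisfies the recursive assumptions at the zero process is that of a counterexample. In $L^2$ there is an open set of linearizations for which the principle holds at every optimal process. The same is true in some non-Hilbertian spaces, and we find all the Orlicz spaces in which it is true.

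Qualification conditions such as those of \cite{ZK,LLZZ} are sufficient conditions for the existence of multipliers. Our question is whether any valid condition of this kind can be met. Testing a qualification against a whole class of problems is an idea of Gould and Tolle \cite{GT}; here the nonlinear terms of the dynamics vary as well as the criterion.

The question turns out to be whether $E^*$ is isomorphic to a \emph{strongly embedded} subspace of itself, that is, to a subspace on which convergence in norm and convergence in measure agree. For $L^p$ the answer to this last question follows from theorems of Kadec and Pe{\l}czy\'nski \cite{KP} and of Rosenthal \cite{Ro}. For Orlicz spaces the closest work that we know is that of Astashkin \cite{As}, which is compared with ours in Section 2.

The proof of the main theorem (Theorem \ref{main}) has three steps.\\
\underline{First step}: we characterize the Orlicz spaces $E$ on which an operator maps $L^\infty$ onto $E$. The obstruction is found by testing the adjoint operator on random step functions. The operator is built from a random series.\\
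\underline{Second step}: such an operator gives multipliers, through the reduction to finite horizon and the rule of Zowe and Kurcyusz.\\
\underline{Third step}: without such an operator, bounded controls miss some direction at every date. A quadratic term then pushes the state in these directions, so that it can never return to zero.

Section 2 contains the statements. Section 3 carries out the first step and Section 4 the other two. They are assembled in Section 5.

\section{The main result}

We use the following hypotheses. The last one refers to a given admissible process $(\hat x_t,\hat u_t)_{t\in\N}$.
\vskip1mm\noindent
{\bf (H1)}: $E$ is a separable rearrangement invariant Banach function space on $(0,1)$, with $\|\one\|_E=1$.
\vskip1mm\noindent
{\bf (H2)}: $X=U=E$, and $X_t=E$, $U_t=K$ for all $t\in\N$.
\vskip1mm\noindent
{\bf (H3)}: For all $t\in\N$, $f_t$ and $\phi_t$ extend to a neighborhood of $(\hat x_t,\hat u_t)$ in $X\times U$, the extension of $f_t$ is of class $C^1$, and that of $\phi_t$ is Fr\'echet differentiable at $(\hat x_t,\hat u_t)$.
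\vskip1mm

We recall some standard consequences of (H1), see \cite[Section 2.a]{LT}. The dual $F:=E^*$ is a rearrangement invariant function space. Both $E$ and $F$ lie between $L^\infty$ and $L^1$, with inclusions of norm one, and $L^\infty$ is dense in $E$. The fundamental functions $\psi_E(s):=\|\one_{(0,s)}\|_E$ and $\psi_F(s):=\|\one_{(0,s)}\|_F$ are nondecreasing, $\psi_E(s)\psi_F(s)=s$, and $\psi_E(0+)=0$.

When $\Phi$ is an $N$-function, $E_\Phi$ denotes the closure of $L^\infty$ in the Orlicz space $L_\Phi(0,1)$. It equals $L_\Phi$ when the latter is separable. After normalization it satisfies (H1), and its dual is $L_M$, where $M$ is the Young conjugate of $\Phi$ \cite{KR}. We write $a\lesssim b$ for an inequality up to a constant factor, and $a\asymp b$ when $a\lesssim b\lesssim a$.

Under (H3), let $A_t,B_t$ be the partial differentials of $f_t$ at $(\hat x_t,\hat u_t)$ with respect to $x$ and $u$, and let $a_t,b_t$ be those of $\phi_t$. \emph{Multipliers} are a number $\lambda_0\ge0$ and a sequence $(p_t)_{t\ge1}$ in $X^*$ such that
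\begin{align}
&p_t=p_{t+1}A_t+\lambda_0a_t&&(t\ge1),\label{adj}\\
&\langle\lambda_0b_t+p_{t+1}B_t,\,u-\hat u_t\rangle\le0&&(t\ge0,\ u\in U_t).\label{max}
\end{align}
They are \emph{trivial} when they all vanish.

The \emph{zero process} is given by $\hat x_t=\hat u_t=0$. The tangent cone of $K$ at $0$ is the closure of $L^\infty$, which is $E$. So, under (H1--H3), the assumptions of \cite[Theorem 2.1]{BB3} at the zero process reduce to
\begin{equation}\label{rec}
A_tB_{t-1}(E)+B_t(E)=E\qquad(t\ge1),
\end{equation}
and that theorem asserts the existence of multipliers with $(\lambda_0,p_1,p_2)\ne0$. Condition \eqref{rec} always holds when $B_t=I$ for all $t$.

\begin{example}\label{ex}
Let $E=L^2$, $e\in L^2\setminus L^\infty$ and $\ell(x):=\int_0^1x$. Under (H2), take $\sigma=0$ and
$$f_t(x,u)=2x+\ell(x)e+u,\qquad\phi_t(x,u)=2^{-t}\big(\ell(x)-\|x\|_2^2\big).$$
Consider an admissible process. If $\sum2^{-t}\|x_t\|_2^2=\infty$, the partial sums of the rewards tend to $-\infty$, because $\ell(x)-\|x\|_2^2\le(1-\|x\|_2^2)/2$. Otherwise $w:=\sum2^{-t}x_t$ converges, and summing \eqref{sys} with the weights $2^{-t}$ gives
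$$2w=2w+\ell(w)e+\sum2^{-t}u_t.$$
The last sum is a bounded function, so $\ell(w)=0$ and the total reward is $-\sum2^{-t}\|x_t\|_2^2\le0$. Thus the zero process is optimal in all three senses. But \eqref{max} forces $p_t=0$ for all $t\ge1$, and then \eqref{adj} forces $\lambda_0=0$.
\end{example}

Hence \cite[Theorem 2.1]{BB3} and \cite[Theorem 2.2]{BB2} do not hold as stated in the arXiv versions cited here. Their proofs use a multiplier rule, \cite[Theorem 4.4]{BB2}, which requires a convex set with nonempty interior. Remark \ref{repair} gives a corrected statement. The following definition describes the linearizations which any correction in terms of $(A_t,B_t)$ may allow.

\begin{definition}
A sequence $(A_t,B_t)_{t\in\N}$ of pairs in the space $\LL(E)$ of bounded operators is \emph{qualifying} if it satisfies \eqref{rec} and has the following property. Nontrivial multipliers exist in every problem satisfying (H2) and (H3) in which the zero process is optimal for one of the $({\bf P}_i(0))$ and the $f_t$ have the partial differentials $A_t,B_t$ at $(0,0)$.
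\end{definition}

For a function $M:[1,\infty)\to(0,\infty)$ we consider the following condition.
\vskip1mm\noindent
{\bf (OS)}: There are independent, identically distributed random variables $\xi,\xi'$ with values in $[1,\infty]$ such that, for $x\ge1$,
$$M(x)\asymp x^2\,\Pb(\xi>x)\qquad\text{and}\qquad\Pb(\xi\xi'>x)\lesssim\Pb(\xi>x).$$
The choice $\xi=\infty$ gives $M(x)=x^2$. For finite $\xi$, the second relation says that $\log\xi$ is O-subexponential in the sense of \cite{SW}.

\begin{theorem}\label{main}
Under (H1), the following assertions are equivalent.
\begin{enumerate}
\item[(i)] There exists a qualifying sequence.
\item[(ii)] There is an open set $\mathcal O\subset\LL(E)$, whose closure contains $I$, with the following property. Under (H2) and (H3), every process which is optimal for one of the $({\bf P}_i(\sigma))$, and along which $A_t\in\mathcal O$ and $B_t=I$ for all $t$, has multipliers with $(\lambda_0,p_1,p_2)\ne0$.
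\item[(iii)] There is $S\in\LL(E)$ such that $S(L^\infty)=E$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(a)] For $E=E_\Phi$, these assertions hold if and only if the Young conjugate of $\Phi$ satisfies (OS).
\item[(b)] For a general $E$, they imply that $\psi_E(s)\asymp sM^{-1}(1/s)$ for an increasing bijection $M$ of $[1,\infty)$ which satisfies (OS).
\item[(c)] If they fail, then every sequence satisfying \eqref{rec} is the linearization at the zero process of a problem under (H2) in which this process is optimal in all three senses and has only trivial multipliers. The $f_t$ and $\phi_t$ can be taken to be continuous polynomials of degree at most two, with $\phi_t$ concave.
\end{enumerate}
\end{theorem}

The Zygmund space $L^p(\log L)^\alpha$ is the Orlicz space with $\Phi(x)\asymp x^p(\log x)^\alpha$ for large $x$.

\begin{corollary}\label{cor}
For $1\le p<\infty$, assertions (i)--(iii) hold in $L^p$ if and only if $p=2$. When $p\ne2$, they fail in every space satisfying (H1) with $\psi_E(s)\asymp s^{1/p}$. For $1<p<\infty$ and $\alpha\in\R$, they hold in $L^p(\log L)^\alpha$ if and only if
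$$p=2\text{ and }\alpha\ge0,\qquad\text{or}\qquad p>2\text{ and }\alpha>p-1.$$
\end{corollary}

In (ii) the optimal control is arbitrary, so the constraint may be active. The negative statement (c) concerns assumptions on first differentials along the optimal process, which is the form of the assumptions in \cite{BB2,BB3}. It does not exclude principles which rest on bounds, uniform in $t$, on the data near that process.

Let us compare (a) with \cite{As}. For $M$ regularly varying of order $q\in(1,2)$, Astashkin proves that the unit balls of all strongly embedded subspaces of $L_M$ have equi-absolutely continuous norms if and only if $s^{-1/q}\notin L_M$. On the Zygmund scale with $p>2$ this has the same threshold as ours, and the failure of (iii) for $\alpha\le p-1$ can be deduced from his results. Condition (OS) decides a different question, the strong embedding of the whole space, and it needs no regularity and no restriction on the indices of $M$. The two criteria already differ for regularly varying functions (Remark \ref{differ}).

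\section{Functional analytic results}

In this section (H1) is assumed, and $|D|$ is the Lebesgue measure of $D$. We first put assertion (iii) in dual form. We then prove that (OS) is necessary and, in Orlicz spaces, sufficient.

The identity from $L^\infty$ with its weak-star topology to $E$ with its weak topology is continuous, because $F\subset L^1$. Hence $K$ is weakly compact in $E$.

\begin{lemma}\label{dual}
For $S_1,\dots,S_k\in\LL(E)$, the following are equivalent: $\sum_jS_j(L^\infty)=E$; the set $\sum_jS_j(K)$ is a neighborhood of $0$; and $\|f\|_F\lesssim\sum_j\|S_j^*f\|_1$ for $f\in F$.
\end{lemma}

\begin{proof}
The set $C:=\sum_jS_j(K)$ is convex, symmetric and weakly compact, and $\bigcup_nnC=\sum_jS_j(L^\infty)$. Baire's theorem gives the first equivalence. The support function of $C$ is $f\mapsto\sum_j\|S_j^*f\|_1$, and the Hahn--Banach theorem gives the second.
\end{proof}

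\begin{proposition}\label{oneop}
The following assertions are equivalent.
\begin{enumerate}
\item $\sum_{j=1}^kS_j(L^\infty)=E$ for some $k$ and some $S_1,\dots,S_k\in\LL(E)$.
\item There is $T\in\LL(F)$ such that
\begin{equation}\label{emb}
\|f\|_F\le\|Tf\|_1\qquad(f\in F).
\end{equation}
\item $S(L^\infty)=E$ for some $S\in\LL(E)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (1), and put $(Tf)(\omega):=(S_j^*f)(k\omega-j+1)$ for $(j-1)/k<\omega<j/k$. Rearrangement invariance gives $\|Tf\|_F\le\sum_j\|S_j^*f\|_F$, and $\|Tf\|_1=k^{-1}\sum_j\|S_j^*f\|_1$. By Lemma \ref{dual}, a multiple of $T$ satisfies \eqref{emb}.

Assume (2). Then $T$ is an isomorphism of $F$ onto a closed subspace of $L^1$, and
\begin{equation}\label{ui}
\int_D|Tf|\le\|T\|\,\psi_E(|D|)\,\|f\|_F .
\end{equation}
So the unit ball of this subspace is uniformly integrable. By the Dunford--Pettis theorem $F$ is reflexive, and so is $E$. Therefore $T=S^*$ for some $S\in\LL(E)$, and Lemma \ref{dual} gives (3). Clearly (3) implies (1).
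\end{proof}

The next lemma contains two classical estimates.

\begin{lemma}\label{prob}
Let $Y_1,\dots,Y_n$ be bounded, independent, symmetric random variables, and let $\rho:\R_+\to\R_+$ be concave with $\rho(0)=0$. Then
\begin{align}
\Ex\,\rho\Big(\big(\textstyle\sum_iY_i\big)^2\Big)&\le\textstyle\sum_i\Ex\,\rho(Y_i^2),\label{up}\\
\Ex\,\big|\textstyle\sum_iY_i\big|&\gtrsim\min\Big(1,\textstyle\sum_i\Ex\min(1,Y_i^2)\Big),\label{low}
\end{align}
with an absolute constant in \eqref{low}.
\end{lemma}

\begin{proof}
We may multiply the $Y_i$ by independent random signs. Jensen's inequality in the signs bounds the left side of \eqref{up} by $\Ex\rho(\sum Y_i^2)$, and $\rho$ is subadditive.

Put $V:=\sum\Ex\min(1,Y_i^2)$. We have $\sqrt r\ge1-e^{-r}\ge\frac12\min(1,r)$ for $r\ge0$. With Khintchine's inequality, this gives
$$\Ex\big|\textstyle\sum Y_i\big|\gtrsim\Ex\big(\sum Y_i^2\big)^{1/2}\ge1-\prod\Ex e^{-Y_i^2}\ge1-e^{-V/2}\ge\frac14\min(1,V).$$
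\end{proof}

\begin{proposition}\label{nec}
If some $T\in\LL(F)$ satisfies \eqref{emb}, then $\psi_F(s)\asymp1/M^{-1}(1/s)$ for an increasing bijection $M$ of $[1,\infty)$ which satisfies (OS).
\end{proposition}

\begin{proof}
The constants below depend only on $E$ and $T$. The $\varepsilon_i$ are independent random signs, independent of all other variables.

\underline{Construction of $M$ and $\xi$.} Let $D_1,\dots,D_k$ be disjoint sets of measure $s$. By the inequalities of Khintchine and Cauchy--Schwarz, and by \eqref{emb},
\begin{equation}\label{cot}
\psi_F(ks)\gtrsim\Ex\Big\|\sum_i\varepsilon_iT\one_{D_i}\Big\|_1\gtrsim\frac1{\sqrt k}\sum_i\|T\one_{D_i}\|_1\ge\sqrt k\,\psi_F(s).
\end{equation}
In particular $\psi_F(0+)=0$. Put $\psi(s):=(\psi_F(s)+s)/2$. Then $\psi\le\psi_F\le2\psi$, the function $\psi(s)/s$ is nonincreasing, and $\psi$ is a continuous increasing bijection of $(0,1]$. Define $M$ by
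$$\psi(1/M(x))=1/x\qquad(x\ge1).$$
It is a continuous increasing bijection of $[1,\infty)$, and $M(x)/x$ is nondecreasing.

For $1\le y\le x$, apply \eqref{cot} with $s=1/M(x)$ and $k=\lfloor M(x)/M(y)\rfloor$. This gives $M(x)/x^2\lesssim M(y)/y^2$. Set
$$m(x):=1\quad(0\le x\le1),\qquad m(x):=\min_{1\le y\le x}M(y)/y^2\quad(x\ge1).$$
Then $m$ is continuous and nonincreasing, and $x^2m(x)\le M(x)\lesssim x^2m(x)$ for $x\ge1$. Also $xm(x)$ is nondecreasing, since $M(y)/y^2\ge M(x)/(xy)\ge xm(x)/x'$ for $1\le x\le y\le x'$.

Let $\xi$ take values in $[1,\infty]$ with $\Pb(\xi>x)=m(x)$, and put $H(x):=\Ex\min(\xi^2,x^2)$. Then
\begin{equation}\label{H}
H(x)=\int_0^x2r\,m(r)\,dr\le2x^2m(x),\qquad H(\lambda x)\le\lambda^2H(x)\quad(\lambda\ge1).
\end{equation}
It remains to prove that $\Pb(\xi\xi'>x)\lesssim m(x)$.

\underline{A lower bound at every scale.} Divide $(0,1)$ into $n$ equal intervals $I_1,\dots,I_n$, and set
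$$g_i:=T\one_{I_i},\qquad N_n(y,\omega):=\sum_{i=1}^n\min\big(1,y^2g_i(\omega)^2\big).$$
We claim that
\begin{equation}\label{scale}
\int_0^1\min\Big(1,\frac{N_n(y,\omega)}{M(y)}\Big)d\omega\gtrsim1\qquad\text{whenever }y\ge1\text{ and }M(y)\le n.
\end{equation}
If $\|f\|_F=1$ and $D=\{|Tf|>1/2\}$, then \eqref{emb} and \eqref{ui} give $1\le1/2+\|T\|\psi_E(|D|)$. So $|D|\gtrsim1$, and it follows that
\begin{equation}\label{ball}
\int_0^1\min\big(1,(Tf)^2\big)\gtrsim1\qquad\text{whenever }\|f\|_F\ge1/2.
\end{equation}
Take $f=y\sum_i\varepsilon_i\delta_i\one_{I_i}$, where the $\delta_i\in\{0,1\}$ are independent with mean $\delta:=1/M(y)$. The variable $Z:=\sum\delta_i$ has mean $n\delta\ge1$, and $\Ex Z^2\le2(n\delta)^2$. By the Paley--Zygmund inequality, $Z\ge n\delta/2$ with probability at least $1/8$. On this event $\|f\|_F\ge y\psi(\delta/2)\ge1/2$, so \eqref{ball} applies. On the other hand, for fixed $\omega$, \eqref{up} with $\rho=\min(1,\cdot)$ gives
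$$\Ex\min\big(1,(Tf)(\omega)^2\big)\le\min\big(1,\delta N_n(y,\omega)\big).$$
Integration in $\omega$ proves \eqref{scale}.

\underline{An upper bound.} We claim that
\begin{equation}\label{modular}
g\mapsto\int_0^1H(|g|)\quad\text{is bounded on the bounded subsets of }F.
\end{equation}
Let $g\ge0$ be a simple function whose nonzero values $y_j\ge1$ are taken on sets of measure $s_j$, with $\sum_js_jM(y_j)=1$. Let $\eta_1,\eta_2,\dots$ be independent variables distributed as $g$, and put $w_n:=\sum_{i\le n}\varepsilon_i\eta_i\one_{I_i}$. By the law of large numbers, a rearrangement of $|w_n|$ agrees with $g$ outside a set whose measure tends to $0$ almost surely. These functions are uniformly bounded and $\psi_F(0+)=0$, so $\Ex\|w_n\|_F\to\|g\|_F$.

For $n\ge\max_jM(y_j)$, we apply \eqref{low} at each $\omega$, then the concavity of $\min(1,\cdot)$, and then \eqref{scale}:
\begin{align*}
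\Ex\|w_n\|_F\gtrsim\Ex\|Tw_n\|_1&\gtrsim\int_0^1\min\Big(1,\sum_js_jN_n(y_j,\omega)\Big)d\omega\\
&\ge\sum_js_jM(y_j)\int_0^1\min\Big(1,\frac{N_n(y_j,\omega)}{M(y_j)}\Big)d\omega\gtrsim1.
\end{align*}
Thus $\|g\|_F\ge c$, with $c>0$ independent of $g$.

Now let $g\in F$ be arbitrary with $\|g\|_F<c$. Then $\int_{|g|\ge1}M(|g|)\le1$. Otherwise, by approximating from below and shrinking the support, we would find a simple function of the preceding kind dominated by $|g|$. The first part of \eqref{H} now gives $\int H(|g|)\le4$, and the second part gives \eqref{modular}.

\underline{Comparison of the two bounds.} Suppose first that $M(x)=n$ is an integer. From \eqref{scale} we obtain
\begin{equation}\label{my}
m(y)\lesssim\sum_{i=1}^n\int_0^1\min\big(y^{-2},g_i^2\big)\qquad(1\le y\le x).
\end{equation}
This extends to $0\le y<1$, with $0^{-2}=\infty$, because $m(y)=m(1)$ there and the right side is nonincreasing in $y$. We substitute $y=x/\xi$ in \eqref{my} and take expectations:
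$$\Pb(\xi\xi'>x)=\Ex\,m(x/\xi)\lesssim x^{-2}\sum_{i=1}^n\int_0^1H(x|g_i|).$$
Since $\|xg_i\|_F\le x\|T\|\psi_F(1/n)\le2\|T\|$, \eqref{modular} bounds the right side by a constant times $n/x^2=M(x)/x^2\lesssim m(x)$.

For an arbitrary $x\ge1$, define $x'$ by $M(x')=\lfloor M(x)\rfloor$. Then $M(x)\le2M(x')\le M(2x')$, so $x'\le x\le2x'$. Hence $\Pb(\xi\xi'>x)\le\Pb(\xi\xi'>x')\lesssim m(x')\le2m(x)$.
\end{proof}

For the converse we use a random series of the type in \cite{LWZ}. Embeddings of function spaces by sums of independent variables go back to \cite{BD}; see also \cite{JMST}. The role of (OS) is to keep the range of the embedding inside $F$.

\begin{proposition}\label{suf}
Let $E=E_\Phi$, and suppose that the Young conjugate $M$ of $\Phi$ satisfies (OS). Then some $T\in\LL(F)$ satisfies \eqref{emb}.
\end{proposition}

\begin{proof}
If $\Pb(\xi=\infty)>0$, then $F=L^2$ up to an equivalent norm. By Khintchine's inequality, we can take a multiple of the operator which sends an orthonormal basis to the Rademacher functions. So we assume that $\xi<\infty$.

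For $x\ge0$ put $m(x):=\Pb(\xi>x)$ and $H(x):=\Ex\min(\xi^2,x^2)$. The function $xm(x)$ equals $x$ on $[0,1)$, and on $[1,\infty)$ it is equivalent to the positive nondecreasing function $M(x)/x$. So $rm(r)\lesssim xm(x)$ for $r\le x$. Since $H(x)=\int_0^x2rm(r)\,dr$, we obtain
\begin{equation}\label{H2}
H(x)\asymp x^2m(x),\qquad H(\theta x)\lesssim\theta H(x)\qquad(x\ge0,\ 0\le\theta\le1).
\end{equation}
Moreover $H\asymp M$ and $M(2x)\lesssim M(x)$ on $[1,\infty)$. Consequently $L^\infty$ is dense in $F=L_M$, and a subset of $F$ is bounded if and only if $\int H(|f|)$ is bounded on it.

For $j\ge0$ put $\pi_j:=\Pb(2^j\le\xi<2^{j+1})$. Let $(z_n)$ be a list in which each number $2^{-j}$ occurs $\lceil4^j\pi_j\rceil$ times. Then $\sum z_n^2<\infty$. For $x\ge0$ we have
\begin{equation}\label{z1}
\sum_n\min(1,z_n^2x^2)\ge\sum_j\pi_j\min(4^j,x^2)\ge\tfrac14H(x).
\end{equation}
By \eqref{H2} and (OS), whose second relation is trivial for $x<1$, we also have
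\begin{equation}\label{z2}
\begin{aligned}
\sum_nH(z_nx)&\lesssim x^2\sum_j\pi_j\,m(2^{-j}x)+\sum_jH(2^{-j}x)\\
&\lesssim x^2\,\Pb(\xi\xi'>x)+H(x)\lesssim H(x).
\end{aligned}
\end{equation}
Here we used that $m(2^{-j}x)\le m(x/\xi)$ when $\xi\ge2^j$.

On the probability space $(0,1)$, choose mutually independent random signs $\varepsilon_n$ and uniform variables $\zeta_n\in(0,1)$. For $f\in L^\infty$ define
$$Tf:=\sum_n\varepsilon_nz_nf(\zeta_n).$$
The series converges in $L^2$ and almost everywhere. The function $r\mapsto H(\sqrt r)$ is concave. So \eqref{up}, Fatou's lemma and \eqref{z2} give
$$\int H(|Tf|)\le\sum_n\int H(z_n|f|)\lesssim\int H(|f|).$$
Hence $T$ extends to an element of $\LL(F)$.

Finally, scale a nonzero $f\in L^\infty$ so that $\int H(|f|)=1$. Then $\|f\|_F\lesssim1$, while \eqref{low} and \eqref{z1} give $\|Tf\|_1\gtrsim1$. By homogeneity and density, a multiple of $T$ satisfies \eqref{emb}.
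\end{proof}

\section{Reduction to the finite horizon}

Under (H3) we define the convex cones
$$V_t:=\R_+(U_t-\hat u_t),\qquad R_0:=\{0\},\qquad R_{t+1}:=A_t(R_t)+B_t(V_t).$$
No closure is taken. Thus $R_t$ is the set of states which the linearized system reaches at date $t$.

We use the multiplier rule of Zowe and Kurcyusz \cite{ZK} in the following form. Let $C$ be a closed convex subset of a Banach space. Let $g$ be a mapping into a Banach space $Y$ which is of class $C^1$ near $\hat z$, and let $J$ be Fr\'echet differentiable at $\hat z$. Suppose that $\hat z$ is a local maximizer of $J$ on $C\cap g^{-1}(0)$ and that $Dg(\hat z)(\R_+(C-\hat z))=Y$. Then some $y^*\in Y^*$ satisfies $\langle DJ(\hat z)+y^*Dg(\hat z),z-\hat z\rangle\le0$ for all $z\in C$.

The next proposition combines this rule with the method of \cite{BCh,BB3}.

\begin{proposition}\label{mult}
Let $X,U$ be Banach spaces, let the $X_t$ be open, and let the $U_t$ be closed and convex. Consider a process which is optimal for one of the $({\bf P}_i(\sigma))$ and satisfies (H3).
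\begin{enumerate}
\item If $R_t=X$ for infinitely many $t$, there are multipliers with $\lambda_0=1$.
\item If $R_2$ has nonempty interior and $A_t$ is invertible for all $t\ge2$, there are multipliers with $(\lambda_0,p_2)\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\underline{Proof of (1).} Let $h\ge1$ satisfy $R_{h+1}=X$. The truncated process maximizes $\sum_{t\le h}\phi_t(x_t,u_t)$ under \eqref{sys} and the condition $x_{h+1}=\hat x_{h+1}$. Indeed a better one, continued by the tail of the optimal process, would contradict each of the three notions of optimality.

The differential of the constraints is
$$(y,v)\mapsto(A_ty_t+B_tv_t-y_{t+1})_{0\le t\le h},\qquad y_0=y_{h+1}=0.$$
Given $(z_t)\in X^{h+1}$, solve $y_{t+1}=A_ty_t+B_tv_t-z_t$ from $y_0=0$. As the $v_t$ range over the $V_t$, the final value $y_{h+1}$ ranges over a translate of $R_{h+1}=X$, so it can be made zero. The multiplier rule therefore applies with $C=X^h\times\prod_{t\le h}U_t$. It gives $p_1^h,\dots,p_{h+1}^h$ which satisfy \eqref{adj} and \eqref{max} for $t\le h$, with $\lambda_0=1$.

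Fix $t$ with $R_t=X$. Every $y\in X$ is the value $y_t$ of a solution of $y_{s+1}=A_sy_s+B_sv_s$, with $y_0=0$ and $v_s\in V_s$. Adding the relations \eqref{adj} and \eqref{max} along this solution gives
$$p_t^h(y)\le-\sum_{s<t}\big(a_s(y_s)+b_s(v_s)\big)\qquad(h\ge t).$$
The right side does not depend on $h$. Applying this to $y$ and $-y$, and using the Banach--Steinhaus theorem, we see that $(p_t^h)_h$ is bounded. By \eqref{adj} the same holds at all earlier dates, and hence at every date. We take weak-star limits along a free ultrafilter on the set of these horizons $h$. The relations \eqref{adj} and \eqref{max} pass to the limit.

\underline{Proof of (2).} If $R_t=X$ for some $t\ge2$, the same holds at all later dates, and (1) applies. Otherwise put $W_2:=I$ and $W_{t+1}:=A_tW_t$. The convex cones $W_t^{-1}(R_t)$, $t\ge2$, increase with $t$ and are different from $X$. If $d$ is an interior point of $R_2$, none of them contains $-d$. Their union is thus a proper convex cone with nonempty interior, and some nonzero $p_2\in X^*$ is nonpositive on it.

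Put $\lambda_0:=0$, $p_1:=p_2A_1$ and $p_t:=p_2W_t^{-1}$ for $t\ge2$. Then \eqref{adj} holds. The inclusions $A_1B_0(V_0)\subset R_2$ and $B_t(V_t)\subset R_{t+1}$ give \eqref{max}.
\end{proof}

\begin{remark}\label{repair}
Suppose that the $U_t$ are closed, and replace the tangent cones by the $V_t$ in the recursive assumptions of \cite{BB3}. These become $R_2=X$ and $A_tB_{t-1}(U)+B_t(V_t)=X$ for $t\ge2$. They imply that $R_t=X$ for all $t\ge2$. So the conclusion of \cite[Theorem 2.1]{BB3} then holds, with $\lambda_0=1$.
\end{remark}

We now prove a converse of Proposition \ref{mult}(1). At the zero process under (H2) we have $V_t=L^\infty$. The $R_t$ are then linear subspaces which depend only on $(A_t,B_t)_t$.

\begin{proposition}\label{trap}
Assume (H1). Let $(A_t,B_t)_t$ satisfy \eqref{rec}, and suppose that $R_t\ne E$ for all large $t$. Then $(A_t,B_t)_t$ is the linearization of a problem with the properties listed in Theorem \ref{main}(c).
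\end{proposition}

\begin{proof}
\underline{The dynamics.} Fix $\tau\ge2$ such that $R_t\ne E$ for $t>\tau$. We choose unit vectors $e_t\notin R_t$, $t>\tau$, such that
\begin{equation}\label{ray}
A_te_t\in R_{t+1}+\R_+e_{t+1}.
\end{equation}
To do so we take $e_{t+1}:=A_te_t/\|A_te_t\|$ if $A_te_t\notin R_{t+1}$, and any unit vector outside $R_{t+1}$ otherwise.

Let $(\ell_n)_{n\ge1}$ be a sequence in the unit ball of $F$ which separates the points of $E$, and put $Q(x):=\sum2^{-n}\ell_n(x)^2$. This continuous quadratic form is positive for $x\ne0$, and it is weakly continuous on bounded sets. Define
$$f_t(x,u):=\begin{cases}A_tx+B_tu&\text{if }t<\tau,\\ A_tx+B_tu+Q(x)e_{t+1}&\text{if }t\ge\tau.\end{cases}$$
Every admissible process from $\sigma=0$ has $x_\tau\in R_\tau$. By induction and \eqref{ray}, for $t>\tau$ we have $x_t\in R_t+s_te_t$ with $s_t\ge Q(x_{t-1})$. Since $e_t\notin R_t$, it follows that
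\begin{equation}\label{noreturn}
x_\tau\ne0\quad\Longrightarrow\quad x_t\ne0\ \text{ for all }t>\tau.
\end{equation}

\underline{The rewards.} Fix a nonzero $\ell\in F$. By induction, $(u_0,\dots,u_{t-1})\mapsto x_t$ is bounded on $K^t$ and continuous for the weak topologies. For $t>\tau$, the subset of $K^t$ on which $\ell(x_\tau)\ge1/t$ is therefore weakly compact. On this subset $Q(x_t)$ is weakly continuous, and it is positive by \eqref{noreturn}. So there is $c_t>0$ such that $c_tQ(x_t)\ge1$ on it. Define
$$\phi_t:=0\quad(t<\tau),\qquad\phi_\tau(x,u):=\ell(x),\qquad\phi_t(x,u):=-c_tQ(x)\quad(t>\tau).$$
If $\ell(x_\tau)\le0$, all partial sums of the rewards are nonpositive. If $\ell(x_\tau)>0$, they tend to $-\infty$. Hence the zero process is optimal in all three senses.

\underline{The multipliers.} We have $b_t=0$ for all $t$, $a_t=0$ for $t\ne\tau$, and $a_\tau=\ell$. By \eqref{max}, $p_{t+1}B_t$ vanishes on $K$, and hence on $E$. For $t\ge1$, $t\ne\tau$, \eqref{adj} gives $p_{t+1}A_tB_{t-1}=p_tB_{t-1}=0$. So $p_{t+1}=0$ by \eqref{rec}. The two remaining terms are $p_1=p_2A_1=0$ and $p_{\tau+1}=p_{\tau+2}A_{\tau+1}=0$. Finally \eqref{adj} at the date $\tau$ gives $\lambda_0\ell=0$, so $\lambda_0=0$.
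\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (i). By Proposition \ref{trap}, a qualifying sequence has $R_t=E$ for some $t\ge1$. Since
$$R_t=\sum_{s<t}A_{t-1}\cdots A_{s+1}B_s(L^\infty),$$
Proposition \ref{oneop} gives (iii).

Assume (iii), and put
$$\mathcal O:=\{A\in\LL(E):\ \|A-I\|<1,\ A(L^\infty)+L^\infty=E\}.$$
By Lemma \ref{dual}, the second condition means that $\|f\|_F\lesssim\|A^*f\|_1+\|f\|_1$. This is stable under small perturbations of $A$, so $\mathcal O$ is open. It contains $I+\epsilon S$ for all small $\epsilon>0$, because $(I+\epsilon S)u-u=\epsilon Su$. Along a process as in (ii) the $A_t$ are invertible, and
$$R_2\supset A_1(K-\hat u_0)+(K-\hat u_1).$$
This set has nonempty interior by Lemma \ref{dual}. Proposition \ref{mult}(2) gives (ii).

If (ii) holds, every constant sequence $(A,I)$ with $A\in\mathcal O$ is qualifying. So (i), (ii) and (iii) are equivalent.

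Assertion (b) follows from Propositions \ref{oneop} and \ref{nec}, since $\psi_E(s)=s/\psi_F(s)$. If (iii) fails, Proposition \ref{oneop} shows that $R_t\ne E$ for every $t$ and every sequence $(A_t,B_t)_t$. Proposition \ref{trap} then gives (c).

It remains to prove (a). Let $M$ be the Young conjugate of $\Phi$. If $M$ satisfies (OS), Propositions \ref{suf} and \ref{oneop} give (iii). Conversely, assume (iii), and let $\widetilde M$ be the function provided by Proposition \ref{nec}. The fundamental function of $L_M$ is equivalent to $1/M^{-1}(1/s)$, so $M^{-1}\asymp\widetilde M^{-1}$ on $[1,\infty)$. Thus $\widetilde M(x/C)\le M(x)\le\widetilde M(Cx)$ for some $C\ge1$ and all $x\ge C$. By (OS) we have $\widetilde M(Cx)\lesssim\widetilde M(x)$. Hence $M\asymp\widetilde M$ on $[1,\infty)$, and $M$ satisfies (OS).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $1<p<\infty$, $q:=p/(p-1)$ and $\gamma:=\alpha/(p-1)$. The conjugate function for $L^p(\log L)^\alpha$ satisfies $M(x)\asymp x^q(\log ex)^{-\gamma}$ for $x\ge1$. So the first relation of (OS) reads
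\begin{equation}\label{tail}
\Pb(\xi>x)\asymp x^{q-2}(\log ex)^{-\gamma}.
\end{equation}
If $q>2$, or if $q=2$ and $\gamma<0$, the right side is unbounded and (OS) fails. In the other cases it is equivalent to a nonincreasing function, and such a $\xi$ exists.

If $q=2$ and $\gamma\ge0$, then $\Pb(\xi\xi'>x)\le2\Pb(\xi>\sqrt x)\lesssim\Pb(\xi>x)$, and (OS) holds.

Let $q<2$, and let $\xi$ be any variable satisfying \eqref{tail}. Choose $b>1$ so large that $\Pb(\xi\ge bx)\le\frac12\Pb(\xi\ge x)$ for all $x\ge1$. Put $\nu:=\lfloor\log_b\xi\rfloor$ and $\nu':=\lfloor\log_b\xi'\rfloor$. Then
$$\Pb(\nu=n)\asymp\Pb(\nu\ge n)\asymp b^{(q-2)n}(1+n)^{-\gamma},$$
and therefore
$$\Pb(\nu+\nu'=n)\asymp b^{(q-2)n}\sum_{j=0}^n(1+j)^{-\gamma}(1+n-j)^{-\gamma}\asymp\Pb(\nu=n)\sum_{j\le n/2}(1+j)^{-\gamma}.$$
Since $b^{\nu+\nu'}\le\xi\xi'<b^{\nu+\nu'+2}$, the second relation of (OS) holds if and only if the last sum is bounded in $n$. This means that $\gamma>1$, that is, $\alpha>p-1$. Theorem \ref{main}(a) now gives the assertion on the Zygmund spaces, which include $L^2$.

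Finally, suppose that (i)--(iii) hold and that $\psi_E(s)\asymp s^{1/p}$ with $1\le p<\infty$. The function in Theorem \ref{main}(b) satisfies $M^{-1}(r)\asymp r^{1-1/p}$. Since $M^{-1}$ is unbounded, we have $p>1$ and $M(x)\asymp x^q$. The case $\gamma=0$ above forces $p=2$.
\end{proof}

\begin{remark}\label{differ}
Condition (OS) cannot be replaced by the condition $s^{-1/q}\in L_M$ which appears in \cite{As}. Let $1<q<2$, and for large $x$ put
$$M(x):=x^qe^{-v(\log x)},\qquad v(r):=r^{1/2}\big(2+\sin r^{1/4}\big).$$
Since $v'$ and $v''$ tend to $0$, the function $M$ is convex for large $x$ and regularly varying of order $q$. Since $e^{-v}$ is integrable, $s^{-1/q}\in L_M$.

Condition (OS) would imply $\Pb(\xi>x)\Pb(\xi>y)\lesssim\Pb(\xi>xy)$, that is, $v(r_1+r_2)\le v(r_1)+v(r_2)+O(1)$. Take $\theta=2\pi n+\pi/2$, $r_1=(\theta-\pi)^4$ and $r_2=\theta^4-r_1$. The left side is $3\theta^2$ and the right side is $\theta^2+O(\theta^{3/2})$. So (OS) fails.
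\end{remark}

\end{document}
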